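\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\absolute}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\ch}{ch}

\begin{document}

\title{On $p$-adic vertex rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short counting proof is given of Bradley's theorem that the ranking of the
vertices of a dendrogram by their $p$-adic energy gradients is the same for
almost all primes $p$. The proof includes ties and yields an explicit bound.
For $n$ data points in an unramified $p$-adic field, a closer count shows that
no prime larger than $n-3$ is exceptional, and this is best possible.
\end{abstract}

\maketitle

\section{Introduction}

A finite set of $p$-adic numbers determines its own dendrogram, which makes
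such numbers a natural encoding for hierarchical data
(e.g.\ \cite{BKK,Brad-JoC}). In \cite{Brad-class}, Bradley adapted the
split-LBG method of \cite{LBG} to this setting. His algorithm repeatedly splits
the cluster whose subdivision saves the most energy, and it was applied to
stereo vision in \cite{Brad-ransac}. The savings, called gradients, rank the
vertices of the dendrogram. The main result \cite[Thm.~5.2]{Brad-class} states
that this ranking is the same for all but finitely many primes $p$.

The proof in \cite{Brad-class}, which is the only one we know of in the
literature, is analytic. Each gradient is written as a polynomial in $1/p$,
normalised, and studied as a continuous function near zero. A passage to the
limit replaces the gradient of a vertex by its energy, and then the energies
are ranked. This gives no bound for the exceptional primes. It also leaves
undecided the order of two vertices of equal energy, which can in fact depend
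on $p$ (Example \ref{exa-tie}).

\medskip
Here we compare two gradients exactly. After the negative terms have been moved
across, there remain two sums of boundedly many powers of $p$, and these
compare like numerals in base $p$. No normalisation, continuity or limit is
needed, all pairs of vertices are treated alike, and no result of
\cite{Brad-class} is used. The one inequality involved is classical, and we
claim no novelty for it. It underlies positional notation and Cauchy's bound
for the roots of a polynomial, and it is a counting form of the rule that the
leading term of a polynomial eventually determines its sign.

Independence of large primes has also been observed in $p$-adic regression
\cite[Thm.~7]{BMP}. There the data are fixed rational numbers, whereas here the
dendrogram is fixed.

\medskip
Section \ref{sec-general} recalls the definitions. The theorem is proved in
Section \ref{sec-rank}. The remainder of Section \ref{sec-prime} contains two
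complements, not needed for that proof: the optimal bound, and a correction to
the statement on cluster centers in \cite{Brad-class}.

\section{Generalities}\label{sec-general}

\subsection{$p$-adic dendrograms}

Let $K$ be a finite extension of $\mathbb{Q}_p$ with ramification degree $e$
and uniformiser $\pi$. The non-zero values of its norm are the integer powers
of
$$
q:=\absolute{\pi}_K^{-1}=p^{1/e}.
$$
Thus $q=p$ if $K$ is unramified, and in particular if $K=\mathbb{Q}_p$.

Fix a set $X\subseteq K$ of $n\ge2$ points. A {\em disk} in $X$ is a non-empty
intersection of $X$ with a ball of $K$. Two disks are nested or disjoint, so
the disks form a rooted tree, the {\em dendrogram} $D(X)$. The singletons are
its {\em ends}, and the other disks are its {\em vertices}. For a vertex $v$,
we write $n_v$ for its number of points and $q^{-\ell(v)}$ for its diameter.
The integer $\ell(v)$, which may be negative, is the {\em level} of $v$. It
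increases strictly on passing to a vertex properly contained in $v$. The set
$\ch(v)$ of {\em children} of $v$ consists of the maximal disks properly
contained in $v$. They partition $v$ into at least two parts.

\subsection{Energy and rankings}

Following \cite{Brad-class}, the {\em energy} of a vertex $v$ is
\begin{align}\label{energy}
E(v)=(n_v-1)\,q^{-\ell(v)}.
\end{align}
Ends have energy zero, and the energy of a family of disjoint disks is the sum
of their energies. The {\em gradient} at $v$ is the energy saved by splitting
$v$:
$$
\delta_v=E(v)-E(\ch(v)).
$$

\begin{dfn}
The {\em ranking} of $D(X)$ is the ordering of its vertices by decreasing
gradient, with ties allowed. In other words, it records the sign of
$\delta_u-\delta_v$ for all vertices $u,v$.
\end{dfn}

As in \cite{Brad-class}, changing the prime means that the tree and its levels
are kept, as is $e$, and that only the base $q$ in (\ref{energy}) varies. We
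allow $q$ to be any real number greater than $1$. The {\em $p$-ranking} is the
ranking at $q=p^{1/e}$.

\section{Varying the prime $p$}\label{sec-prime}

\subsection{Vertex rankings}\label{sec-rank}

We begin with a case in which the energies alone do not decide the ranking.

\begin{exa}\label{exa-tie}
Let $e=1$, and let $u,v$ be vertices of level $1$ with five points each. Assume
that, apart from ends, $u$ has a single child, of level $2$ with two points,
and $v$ has a single child, of level $3$ with four points. Then $E(u)=E(v)$,
and
$$
\delta_u=4p^{-1}-p^{-2},\qquad \delta_v=4p^{-1}-3p^{-3}.
$$
So $u$ precedes $v$ for $p=2$, and they are tied for $p=3$. For $p\ge5$, we can
write in base $p$
$$
\delta_u-\delta_v=(4p^{-1}+3p^{-3})-(4p^{-1}+p^{-2})=(0.403)_p-(0.410)_p,
$$
and the digits show that $v$ precedes $u$, whatever the base.
\end{exa}

\begin{thm}\label{thm-main}
The ranking of $D(X)$ is the same for all $q\ge 2n$. In particular, all but
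finitely many primes give the same $p$-ranking.
\end{thm}

\begin{proof}
For any two vertices $u,v$ we have
\begin{align}\label{brackets}
\delta_u-\delta_v=\bigl[E(u)+E(\ch(v))\bigr]-\bigl[E(v)+E(\ch(u))\bigr].
\end{align}
Write each vertex energy $E(w)$ as $n_w-1$ copies of $q^{-\ell(w)}$. As the
children of a vertex are disjoint, each bracket becomes a sum of fewer than
$2n$ powers of $q$, with integer exponents independent of $q$. Cancel equal
powers between the two brackets for as long as possible. If nothing is left,
then $u$ and $v$ are tied for every $q$. Otherwise, the highest remaining power
$q^j$ occurs in just one bracket, the same one for every $q$. That bracket is
the larger one, since what is left of the other is less than
$2n\cdot q^{j-1}\le q^j$.
\end{proof}

\begin{rem}\label{rem-count}
If each bracket has at most $m\ge1$ terms, the last estimate reads
$m\,q^{j-1}<q^j$ for $q>m$. Hence any two sums of at most $m$ powers of $q$,
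with fixed integer exponents, compare in the same way for all $q>m$.
\end{rem}

\begin{rem}
The corresponding statement for the computed clusterings follows. Each step of
the verticial algorithm \cite[Alg.~4.6]{Brad-class} starts from clusterings of
equal energy and performs, among the splittings allowed by the bound on the
number of clusters, those of largest gradient. So the resulting clusterings
depend on $q$ only through the ranking. The quasi-verticial variant
\cite[Alg.~4.13]{Brad-class} compares energies of families of disjoint
clusters, to which Remark \ref{rem-count} applies with $m=n-1$. It also uses
finitely many tests $E(v)<\varepsilon$ with fixed $\varepsilon$. Each of these
has a constant answer for large $q$, because (\ref{energy}) is monotonic in
$q$. So its clusterings, too, are the same for almost all primes.
\end{rem}

\subsection{The optimal bound}

The number of terms in (\ref{brackets}) can come close to $2n$ only for nested
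vertices. Treating these separately gives the exact threshold.

\begin{thm}\label{thm-sharp}
The ranking of $D(X)$ is the same for all $q\ge2$ with $q>n-3$. For every
$n\ge5$ there is a dendrogram with $n$ ends for which no $q\le n-3$ gives this
ranking.
\end{thm}

\begin{proof}
Since a vertex $v$ has at least two children, $E(\ch(v))$ is a sum of
$n_v-\#\ch(v)\le n_v-2$ powers of $q$. If $u$ and $v$ are disjoint, each
bracket in (\ref{brackets}) therefore has at most $n_u+n_v-3\le n-3$ terms, and
Remark \ref{rem-count} applies. If $v$ is properly contained in $u$, then each
of $E(v)$ and $E(\ch(u))$ is at most $(n_u-2)\,q^{-\ell(u)-1}$. For $q\ge2$
this gives
$$
E(v)+E(\ch(u))\le(n_u-2)\,q^{-\ell(u)}<E(u),
$$
so that $\delta_u>\delta_v$ by (\ref{brackets}).

For the second assertion, take $K$ with a residue field large enough that there
are integral elements $r_1,\dots,r_{n-2}\in K$ with distinct residues. Let $X$
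be the union of
$$
u=\{0,\pi\}\quad\text{and}\quad v=\{1+\pi^2r_1,\dots,1+\pi^2r_{n-2}\}.
$$
These are vertices of levels $1$ and $2$, and all their children are ends.
Hence $\delta_u=q^{-1}$ and $\delta_v=(n-3)\,q^{-2}$, and $\delta_u>\delta_v$
holds if and only if $q>n-3$.
\end{proof}

\subsection{Cluster centers}

A {\em center} of a cluster $C\subseteq X$ is a point $a\in C$ minimising
$$
\epsilon(a)=\sum_{x\in C}\absolute{x-a}_K.
$$
It is stated in \cite[Thm.~5.4]{Brad-class} that a center for one prime is a
center for every prime. However, small primes have to be excepted here as well.

\begin{exa}
The dendrogram of
$$
C=\{0,\ p,\ p^2,\ p+p^2,\ 1,\ 1+p^3,\ 1+p^4\}\subseteq\mathbb{Q}_p,
$$
including its levels, does not depend on $p$. Each of the first four points has
$\epsilon=3+2p^{-1}+p^{-2}$, whereas
$$
\epsilon(1)=\epsilon(1+p^4)=4+p^{-3}+p^{-4},\qquad\epsilon(1+p^3)=4+2p^{-3}.
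$$
For $p\ge3$ the first value is less than $4$, so the centers are the first four
points. For $p=2$ the three values are $\frac{68}{16}$, $\frac{67}{16}$ and
$\frac{68}{16}$, so the centers are $1$ and $1+p^4$. In particular, descending
into the largest branch, as in \cite[Alg.~4.9]{Brad-class}, does not find a
center of $C$ for $p=2$.
\end{exa}

\begin{thm}
A cluster $C$ with at least two points has the same centers for all $q>\#C-1$.
\end{thm}

\begin{proof}
For $x\ne a$ we have $\absolute{x-a}_K=q^{-\ell(w)}$, where $w$ is the smallest
vertex containing $x$ and $a$. So each $\epsilon(a)$ is a sum of $\#C-1$ powers
of $q$ with fixed integer exponents, and Remark \ref{rem-count} applies.
\end{proof}

\section{Conclusion}

Comparing two energy gradients amounts to comparing two sums of powers of $q$
whose exponents are prescribed by the dendrogram. Once $q$ exceeds the number
of terms, the exponents alone decide the comparison, and Bradley's finiteness
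theorem follows. For $n$ points in an unramified field, all primes $p>n-3$ give
the same vertex ranking, and all primes $p\ge n$ give the same cluster centers.

\end{document}
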